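\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Sp}{\operatorname{Sparse}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\problembox}[1]{\begin{center}\fbox{\parbox{0.9\textwidth}{#1}}\end{center}}
\title{\LARGE\bf The Complexity of Finite-Horizon Linear Distributed Control\\ Beyond Quadratic Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an information structure is not quadratically invariant (QI), the generalized sparsity subspace of Furieri and Kamgarpour gives a convex restriction of finite-horizon linear control design. We ask how much work separates this restriction from the global optimum, and answer in terms of its codimension $c$. The admissible disturbance feedback parameters are partitioned by a $c$-parameter family of affine copies of the subspace. For linear quadratic problems with positive definite input weights and measurement noise, an optimal linear controller can then be computed exactly in time $\ell^{O(c)}$, where $\ell$ is the input length. Under the strong exponential time hypothesis, the exponent must grow linearly in $c$. For fixed $c$, the worst-case number of local minima has order $b^c$, where $b$ is the number of scalar measurements. Hamming distance to QI gives no such guarantee: the problem is NP-hard one entry above, and one entry below, a QI pattern. Under robust constraints, feasibility is NP-hard already for $c=1$.
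\end{abstract}

\section{Introduction}

The controllers of a vehicle formation or a power network act on different measurements. Their joint design is convex for certain information structures, but a single late message can destroy this property. It is therefore useful to know which departures from a convex structure still allow an optimal design to be computed.

Partial information can make optimal policies nonlinear \cite{Wit} and their computation intractable \cite{PT}. Partial nestedness \cite{HC} and quadratic invariance (QI) \cite{RL} describe the main tractable cases, and QI is also necessary for the set of Youla parameters to be convex \cite{LL}. Over a finite horizon, QI of a sparsity pattern amounts to the absence of signaling between decisions \cite{FKu}.

Most methods for non-QI structures provide bounds. One can move to a QI pattern that is close in Hamming distance \cite{RM}, or relax the structure to a partially nested one \cite{LB}. Furieri and Kamgarpour \cite{FK} introduced generalized sparsity subspaces (GSS), which give a convex restriction for every pattern. Sparsity invariance \cite{SI} extends this idea and includes a free multiplier. A suitable multiplier recovers the global optimum in examples, but its optimal choice is left open in \cite{SI}. Some non-QI problems have a unique stationary point and can be solved by gradient descent \cite{FKg}, while the set of stabilizing static decentralized gains can have exponentially many components \cite{FL}. To our knowledge, no earlier work bounds the complexity of global design by the extent to which QI fails.

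The GSS suggests a measure of this extent. It is obtained from the admissible gains by imposing $c$ independent linear equations, and $c=0$ exactly when QI holds. We call $c$ the \emph{defect}. If the GSS discards only $c$ dimensions, can the global optimum be recovered by a search in $c$ dimensions, and is that search necessary?

We answer this question for linear and affine controllers over a finite horizon. First, we show that the GSS is one member of a $c$-parameter family of convex restrictions that contains every admissible controller exactly once. Second, we solve linear quadratic (LQ) problems with positive definite input weights and measurement noise in polynomial time for each fixed $c$. Third, we prove lower bounds for every graph that can describe the signaling between decisions. Unless $\mathrm{FPT}=\mathrm{W}[2]$, a decidable class of such graphs admits polynomial-time LQ design if and only if their number of arcs is bounded. Last, we show that LQ design is NP-hard at Hamming distance one from QI, and that robust feasibility is NP-hard at defect one.

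Section~\ref{se:setup} defines the problems and the defect. Section~\ref{se:solution} contains the parametrization and the algorithms, and Section~\ref{se:lower} the lower bounds. Section~\ref{se:application} treats platoons with late messages.

\emph{Notation:} For a binary matrix $S$, $\Sp(S)$ is the space of real matrices that vanish wherever $S$ does. The entry of $G$ in row $l$ and column $k$ is $G(l,k)$, and $G[I,K]$ is the submatrix with rows in $I$ and columns in $K$. We write $[q]=\{1,\dots,q\}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$.

\section{Problem Formulation}
\label{se:setup}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad y_t=Cx_t+Hw_t,\qquad t=0,\dots,N-1,
\end{equation}
with $u_t\in\RR^m$, $y_t\in\RR^p$ and known $x_0$. Stack the signals into vectors $u\in\RR^a$, $y\in\RR^b$ and $w$, where $a=mN$ and $b=pN$. We call the entries of $u$ \emph{decisions} and those of $y$ \emph{measurements}. Then $y=Gu+Pw+\bar y$, where $\bar y$ depends only on $x_0$ and $G$ is strictly block lower triangular. The matrix $G$ is denoted by $\mathbf{CB}$ in \cite{FK}.

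An information structure is a block lower triangular pattern $S\in\{0,1\}^{a\times b}$, which may vary with time. Decision $i$ knows the measurements in $I_i=\{l:S(i,l)=1\}$. The admissible controllers are $u=Ly+g$ with $L\in\cS=\Sp(S)$. In disturbance feedback form, $u=QPw+v$, where
\begin{equation}\label{eq:LQ}
Q=(I-LG)^{-1}L,\qquad L=(I+QG)^{-1}Q.
\end{equation}
These are mutually inverse polynomial maps on block lower triangular matrices. For fixed $L$, the map $g\mapsto v$ is an affine bijection. Let $\cQ$ be the set of parameters $Q$ obtained from $L\in\cS$. It is closed, and in general nonconvex.

Our first problem is the one studied in \cite{FK}.

\problembox{\textbf{Problem 1 (robust design).} Over $L\in\cS$ and $g$, minimize a convex function of the disturbance-free trajectory, subject to linear inequalities on states and inputs that must hold for all $w_0,\dots,w_{N-1}$ in a polytope $\mathcal W$.}

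Its cost is a convex function of $v$. Its constraints are $Q\in\cQ$ and $(Q,v)\in\mathcal F$, where $\mathcal F$ is convex \cite{FK}.

\problembox{\textbf{Problem 2 (LQ design).} Let $x_0=0$, $g=0$, and let the $w_t$ be independent standard Gaussian vectors. Given weights $W^x_t,W^u_t\succeq0$, find
\[
J^\star=\inf_{L\in\cS}J(L),\qquad J(L)=\mathbb E\Big[\sum_{t=0}^{N}x_t^{\mathsf T}W^x_tx_t+\sum_{t=0}^{N-1}u_t^{\mathsf T}W^u_tu_t\Big].
\]}

An instance of Problem~2 is \emph{regular} if $HH^{\mathsf T}\succ0$ and all $W^u_t\succ0$. In this case $P$ has full row rank, so $J$ is a strictly convex quadratic function of $Q$ and the infimum is attained. By the \emph{number of local minima} we mean the number of connected components of the stationary set of $J$ on $\cS$ that contain a local minimizer.

In complexity statements the data are rational, and $\ell$ is their total bit length, including the matrix $S$. We write $\nu$ for the maximum of $N$ and the dimensions of the signals in \eqref{eq:sys}.

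Define $Y\in\{0,1\}^{a\times a}$ by $Y(i,k)=1$ if and only if $I_k\subseteq I_i$. This is the matrix $\mathbf Y^{\mathbf S}_{\max}$ of \cite[Proposition 1]{FK}.

\begin{definition}
The GSS of $(S,G)$ is $\cR=\{Z\in\cS: ZG\in\Sp(Y)\}$. The \emph{defect} of $(S,G)$ is $c=\dim\cS-\dim\cR$.
\end{definition}

\begin{definition}
The \emph{signaling graph} of $(S,G)$ has an arc from decision $k$ to decision $i$ if $G(l,k)\ne0$ for some $l\in I_i$, and $I_k\not\subseteq I_i$. Isolated vertices are discarded. A decision with an incoming arc is a \emph{receiver}.
\end{definition}

An arc means that $i$ observes an effect of $k$ without knowing everything that $k$ knows. Arcs point forward in time, so the graph is acyclic.

\section{Solution Approach}
\label{se:solution}

The static reduction of \cite{HC} removes the effects of earlier decisions from the measurements. We carry it out as far as the information structure allows. Given $Z\in\cS$, split the entries of $ZG$ as
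\[
ZG=X(Z)+\Theta(Z),
\]
where $X(Z)$ keeps the positions with $Y(i,k)=1$ and $\Theta(Z)$ keeps the others. Both maps are linear, and $\cR=\ker\Theta$. Consider the policy
\[
u=Zy-X(Z)u.
\]
Each decision combines its measurements and subtracts the contribution of those decisions that it can reconstruct. The contribution that remains is $\Theta(Z)u$.

Fix a basis $Z_1,\dots,Z_c$ of a complement of $\cR$ in $\cS$. For $\theta\in\RR^c$, put $Z_\theta=\sum_e\theta_eZ_e$ and $\Theta_\theta=\Theta(Z_\theta)$.

\begin{theorem}\label{th:param}
The map $Z\mapsto L=(I+X(Z))^{-1}Z$ is a polynomial bijection of $\cS$ with polynomial inverse. The corresponding disturbance feedback parameter is
\begin{equation}\label{eq:QZ}
Q=(I-\Theta(Z))^{-1}Z=\sum_{j=0}^{c}\Theta(Z)^jZ.
\end{equation}
Consequently, $\cQ$ is the disjoint union of the affine spaces
\[
\cR_\theta=(I-\Theta_\theta)^{-1}(Z_\theta+\cR),\qquad\theta\in\RR^c.
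\]
All of them have the dimension of $\cR_0=\cR$.
\end{theorem}

We first establish two lemmas.

\begin{lemma}\label{le:defect}
Let $K_i=\{k:I_k\not\subseteq I_i\}$. Then $c=\sum_i\operatorname{rank}G[I_i,K_i]$, and
\[
\text{number of receivers}\ \le\ c\ \le\ \text{number of arcs}.
\]
Moreover, $\Theta(Z)^{c+1}=0$ for all $Z\in\cS$, and $c=0$ if and only if $\cS$ is QI with respect to $G$.
\end{lemma}

\begin{proof}
Row $i$ of $\Theta(Z)$ is $Z[i,I_i]\,G[I_i,K_i]$, padded with zeros. The rows of $Z$ vary independently, which gives the formula for $c$. The nonzero columns of $G[I_i,K_i]$ correspond to the arcs entering $i$, which gives the inequalities.

The matrix $\Theta(Z)$ is supported on arcs, and a path with $j$ arcs contains $j$ distinct receivers. Hence $\Theta(Z)^{c+1}=0$. Finally, a sparsity subspace is QI exactly when $l\in I_i$ and $G(l,k)\neq0$ imply $I_k\subseteq I_i$ \cite[Theorem 26]{RL}, that is, when there are no arcs.
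\end{proof}

\begin{lemma}\label{le:nil}
For each $L\in\cS$, the linear map $\mathcal N_L(Z)=X(Z)L$ sends $\cS$ to $\cS$ and satisfies $\mathcal N_L^N=0$.
\end{lemma}

\begin{proof}
The definition of $Y$ gives $\Sp(Y)\,\cS\subseteq\cS$. Say that a matrix has delay at least $j$ if its block $(t,t')$ vanishes whenever $t-t'<j$. If $Z$ has delay at least $j$, then $ZG$, $X(Z)$ and $X(Z)L$ have delay at least $j+1$. A matrix with delay at least $N$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:param}]
Write $X=X(Z)$ and $\Theta=\Theta(Z)$. Since $X$ is nilpotent and $X\cS\subseteq\cS$, we have $(I+X)^{-1}Z\in\cS$. Given $L\in\cS$, the equation $(I+X)^{-1}Z=L$ is equivalent to $Z=L+\mathcal N_L(Z)$. By Lemma~\ref{le:nil}, its unique solution in $\cS$ is $Z=\sum_{j<N}\mathcal N_L^j(L)$, which is polynomial in $L$. Next,
\[
I-LG=(I+X)^{-1}(I+X-ZG)=(I+X)^{-1}(I-\Theta).
\]
Substituting in \eqref{eq:LQ} and using Lemma~\ref{le:defect} gives \eqref{eq:QZ}. Thus $Z\mapsto Q$ is a bijection from $\cS$ to $\cQ$. It sends the coset $Z_\theta+\cR$, on which $\Theta=\Theta_\theta$, onto $\cR_\theta$.
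\end{proof}

With $\Gamma=I-\Theta_\theta$, the space $\cR_\theta$ is described by $\Gamma Q\in\cS$ and $\Gamma(I+QG)\in\Sp(Y)$. This is a transposed, finite-horizon version of the restriction with multiplier $\Gamma$ in \cite{SI}. Theorem~\ref{th:param} shows that an explicit $c$-dimensional family of multipliers reaches every controller once.

The spaces with $\theta\neq0$ matter even when $c=1$. Take $y_0=w_0$ and $y_1=u_0$. Let $u_0$ know only $y_0$, let $u_1$ know only $y_1$, and consider the cost $\mathbb E(u_1-w_0)^2$, whose minimum is zero. Every linear subspace of $\cQ$ lies in $\cS$, as one sees by differentiating \eqref{eq:LQ} at the origin. On any such subspace $u_1$ does not respond to $w_0$, so the cost is one.

\subsection{Computing the LQ optimum}

\begin{theorem}\label{th:alg}
Consider a regular instance of Problem~2 with defect $c\ge1$. A globally optimal $L\in\cS$ and its cost can be computed exactly, as real algebraic numbers, in time $\ell^{O(c)}$. The number of local minima is at most $(64c^2b)^c$.
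\end{theorem}

\begin{proof}
We eliminate the variables that enter linearly, as in variable projection \cite{GP}. Choose the $Z_e$ rational, let $R_1,\dots,R_r$ be a rational basis of $\cR$, and write $Z=Z_\theta+\sum_j\zeta_jR_j$. By \eqref{eq:QZ},
\[
\begin{bmatrix}\operatorname{vec}Q\\1\end{bmatrix}=M(\theta)\begin{bmatrix}\zeta\\1\end{bmatrix},\qquad
J=\begin{bmatrix}\zeta\\1\end{bmatrix}^{\mathsf T}\Omega(\theta)\begin{bmatrix}\zeta\\1\end{bmatrix},\qquad \Omega=M^{\mathsf T}FM,
\]
where $F$ is a constant symmetric matrix and the entries of $M$ are polynomials of degree at most $c+1$. For every real $\theta$ the map $\zeta\mapsto Q$ is injective. By regularity, the leading $r\times r$ block $\Omega_{11}(\theta)$ is therefore positive definite. There is a unique minimizer $\zeta^\star(\theta)$, and the minimum is the Schur complement
\[
V(\theta)=\frac{p_1(\theta)}{p_0(\theta)},\qquad p_1=\det\Omega,\qquad p_0=\det\Omega_{11}>0.
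\]

We next bound the degrees. Column $j\le r$ of $M(\theta)-M(0)$ represents $((I-\Theta_\theta)^{-1}-I)R_j$. This matrix is supported on the rows of the receivers, of which there are at most $c$. Hence $M(\theta)-M(0)$ has rank at most $cb+1$. It follows that $\Omega(\theta)-\Omega(0)$ has rank at most $2(cb+1)$, and its entries have degree at most $2(c+1)$. Expanding $p_0$ and $p_1$ in the minors of this difference gives
\[
\deg p_0,\ \deg p_1\le4(c+1)(cb+1)\le\Delta:=16c^2b.
\]
Both polynomials can thus be interpolated from their values on a grid of $(\Delta+1)^c$ integer points, in time $\ell^{O(c)}$.

By Theorem~\ref{th:param}, $J^\star$ is the minimum of $\gamma$ on the real algebraic set $\{(\theta,\gamma):\gamma p_0(\theta)=p_1(\theta)\}$. The global optimization algorithm of \cite[Section 14.2]{BPR} minimizes a polynomial subject to one equation in $k$ variables, and returns a minimizer when one exists. For degrees at most $d$, it takes time $d^{O(k)}$ times a polynomial in the bit length of the coefficients. We apply it with $k=c+1$ and $d=\Delta+1$. The optimal $L$ is a rational function of the resulting $\theta$, of polynomially bounded degree, so it is also obtained in time $\ell^{O(c)}$.

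Finally, $L\mapsto(\theta,\zeta)$ is a diffeomorphism. The stationary points of $J$ are the pairs $(\theta,\zeta^\star(\theta))$ with $p_0\nabla p_1-p_1\nabla p_0=0$. A subset of $\RR^c$ defined by equations of degree at most $d$ has at most $d(2d-1)^{c-1}$ components \cite{Mil}. Taking $d=2\Delta$ gives at most $(4\Delta)^c$.
\end{proof}

For $c=1$, the method compares the values of $V$ at the real roots of one polynomial of degree $O(b)$.

\subsection{Robust design with a margin}

Replacing $Q\in\cQ$ by $Q\in\cR_\theta$ turns Problem~1 into a convex program. The choice $\theta=0$ is the program of \cite{FK} with $\mathbf T=\mathbf S$. By Theorem~\ref{th:param}, the infimum of the optimal values over $\theta$ equals the value of Problem~1. Finitely many $\theta$ suffice to compete with bounded controllers that have a safety margin.

\begin{proposition}\label{pr:margin}
Let $\rho,\varepsilon>0$ and $\kappa=\sum_{j=0}^c(j+1)(2\rho\|G\|)^j$. There is a set of at most $(1+2\rho\kappa/\varepsilon)^c$ values of $\theta$ with the following property. Suppose that $Q^\circ\in\cQ$ has parameter $Z^\circ$ with $\|Z^\circ\|_F\le\rho$, and that $(Q,v^\circ)\in\mathcal F$ for all causal $Q$ with $\|Q-Q^\circ\|_F\le\varepsilon$. Then one of the corresponding convex programs has a feasible point with the same cost as $(Q^\circ,v^\circ)$.
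\end{proposition}

\begin{proof}
A change of $Z_1,\dots,Z_c$ only relabels the spaces $\cR_\theta$, so take them orthonormal and orthogonal to $\cR$. The ball of radius $\rho$ in $\RR^c$ contains an $(\varepsilon/\kappa)$-net of the stated size. Replace the $\theta$-coordinate of $Z^\circ$ by the nearest net point to obtain $Z$, with $\|Z\|_F\le2\rho$. Since $\|\Theta(Z)\|_F\le\|G\|\|Z\|_F$, the map \eqref{eq:QZ} is $\kappa$-Lipschitz on the ball of radius $2\rho$. Hence $\|Q-Q^\circ\|_F\le\varepsilon$, and $(Q,v^\circ)$ is feasible.
\end{proof}

\section{Lower Bounds Beyond Quadratic Invariance}
\label{se:lower}

One might hope to lower the exponent in Theorem~\ref{th:alg} when the signaling graph is a path, a star or a matching. The next theorem shows that every arc counts, whatever the shape of the graph. Write $\mathrm{LQ}(\Sigma)$ for the problem of deciding whether $J^\star\le\gamma$, for a given rational $\gamma$, on regular instances with signaling graph isomorphic to $\Sigma$.

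We use two standard hypotheses \cite[Chapters 13 and 14]{Cyg}. The strong exponential time hypothesis (SETH) states that there is no $\delta>0$ such that, for every $k$, the $k$-SAT problem on $n$ variables is solvable in time $O(2^{(1-\delta)n})$. The hypothesis $\mathrm{FPT}\ne\mathrm W[2]$ states that the existence of a set cover with at most $k$ sets cannot be decided in time $f(k)\ell^{O(1)}$ for any computable $f$.

\begin{theorem}\label{th:lower}
Let $\Sigma$ be any acyclic directed graph with $c\ge1$ arcs and no isolated vertices.
\begin{enumerate}
\item[(a)] There are regular instances with signaling graph $\Sigma$, defect $c$ and arbitrarily large $b$ that have at least $\kappa_\Sigma b^c$ local minima, where $\kappa_\Sigma>0$ depends only on $\Sigma$.
\item[(b)] If SETH holds and $c\ge3$, then $\mathrm{LQ}(\Sigma)$ cannot be solved in time $O(\nu^{c-\varepsilon})$ for any $\varepsilon>0$, even when all entries of the data have $O(\log\nu)$ bits.
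\end{enumerate}
Moreover, if $\mathrm{FPT}\neq\mathrm W[2]$, then the union of the problems $\mathrm{LQ}(\Sigma)$ over a decidable class of such graphs is solvable in polynomial time if and only if their number of arcs is bounded.
\end{theorem}

All of our reductions use one lemma, which lets the cost impose linear equations on entries of $Q$ without creating arcs.

A \emph{network} consists of finitely many decisions and measurements, each with a time in $\{0,\dots,N-1\}$, together with a strictly causal rational matrix $G$ and a causal pattern. Its controllers $L$, parameters $Q$, defect and signaling graph are defined as in Section~\ref{se:setup}. A \emph{probe} is a pair consisting of a decision and a measurement. Given probes $(i_j,l_j)$ for $j\in[d]$, put $\xi(L)=(Q(i_j,l_j))_{j\in[d]}$.

We write a nonempty rational affine subspace of $\RR^d$ as $\cE=\beta+\operatorname{range}(E)$, where some of the rows of $E$ form an identity matrix.

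\begin{lemma}\label{le:probe}
Given a network, $d$ probes and $\cE$, one can construct the following instances in polynomial time. They have the horizon, defect and signaling graph of the network. Their controllers consist of a network controller $L$ and auxiliary gains. If the network has $n_0$ decisions and measurements, then $\nu=O(N(n_0+d))$.
\begin{enumerate}
\item[(i)] Instances of Problem~2, indexed by rational $\eta\in[0,1]$ and regular for $\eta>0$, with costs $J_\eta=J_0+\eta^2J'+\eta^4J''$, where $J',J''$ are nonnegative polynomials. For each $L$, a unique choice of auxiliary gains minimizes $J_0$, and the minimum is $\operatorname{dist}(\xi(L),\cE)^2$. If $\xi(L)\in\cE$, then $J'+J''$ at this minimizer is bounded by a fixed polynomial in $\nu$ and the largest magnitude of an entry of $\beta$, $E$ or the network parameter $Q$.
\item[(ii)] An instance of Problem~1, with $\mathcal W$ a cube, that is feasible if and only if $\xi(L)\in\cE\cap[0,1]^d$ for some $L$.
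\end{enumerate}
\end{lemma}

\begin{proof}
Introduce a disturbance $\omega\in\RR^d$, and add $\omega_j$ to measurement $l_j$. The coefficient of $\omega_j$ in $u_{i_j}$ is then $\xi_j$. At time zero, add the entries of $\omega$ and $E^{\mathsf T}\omega$ as new measurements, unknown to the original decisions. Also at time zero, add a decision $u^*$ that knows only $E^{\mathsf T}\omega$, and for each $j$ a decision $\tilde u_j$ that knows exactly the $\omega_k$ with $k\ne j$. These decisions affect no measurement and observe no effect of a decision. By Lemma~\ref{le:defect}, the defect and the signaling graph are unchanged.

We have $u^*=(E\alpha)^{\mathsf T}\omega$, where $\alpha$ is its vector of gains. Define
\[
r_j=u_{i_j}-u^*-\tilde u_j-\beta_j\omega_j.
\]
The coefficient of $\omega_j$ in $r_j$ is $(\xi-\beta-E\alpha)_j$. Exactly one choice of the gains of $\tilde u_j$ cancels all other coefficients. Hence $J_0=\mathbb E\sum_jr_j^2$ has the stated minimum, and the minimizer is unique because $E$ has full column rank.

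To define $J_\eta$, add $\eta^2\|u\|^2$ to the cost, and add independent noise of variance $\eta^2$ to every measurement. This changes neither $G$ nor $Q$, and independence gives the stated expansion. If $\xi\in\cE$, the optimal $\alpha$ is a subvector of $\xi-\beta$, and the gain of $\tilde u_j$ on $\omega_k$ is $Q(i_j,l_k)-\xi_k+\beta_k$. The bound on $J'+J''$ follows.

For (ii), let $\omega\in[-1,1]^d$ and add decisions $\hat u_j$ with the same information as $\tilde u_j$. Require, for all $\omega$ and $j$,
\[
r_j=0,\qquad |u_{i_j}-\hat u_j-\omega_j/2|\le1/2.
\]
The coefficients of $\omega_j$ show that these constraints imply $\xi\in\cE\cap[0,1]^d$, whatever the affine offsets. Conversely, if $\xi\in\cE\cap[0,1]^d$, take zero offsets, solve for $\alpha$ and cancel the other coefficients. The Appendix realizes both constructions in the form \eqref{eq:sys}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
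\emph{The network.} Take one decision for each vertex of $\Sigma$, with times given by a topological order. For each arc $e=(k\to i)$, create a measurement $y_e=u_k$ known only to $i$. Also create a nonempty set of \emph{private} measurements for $e$, known only to $k$ and unaffected by decisions. The signaling graph is $\Sigma$. The rank of $G[I_i,K_i]$ is the in-degree of $i$, so the defect is $c$.

Let $T=(I-LG)^{-1}$ and $\tau_e=T(i,k)$. This entry is the sum, over paths from $k$ to $i$, of the products of the arc gains. It equals $L(i,y_e)$ plus a polynomial in the gains of arcs with shorter time spans. Thus the arc gains and $\tau\in\RR^c$ are related by a polynomial bijection with polynomial inverse.

For each private measurement $l$ of $e$, use the probes $(k,l)$ and $(i,l)$. Since $Q=TL$, their values are
\begin{equation}\label{eq:probe}
z=L(k,l),\qquad z'=\tau_ez.
\end{equation}
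The numbers $\tau_e$ and $z$ are free coordinates on the network controllers.

\emph{Part (a).} Give each arc $q$ private measurements, and define $\cE$ by
\[
z'_{e,j}=j\,z_{e,j}\quad(j\in[q]),\qquad\sum_{j}z_{e,j}=1\qquad\text{for every arc }e.
\]
By \eqref{eq:probe}, these equations hold exactly when each $\tau_e$ lies in $[q]$ and $(z_{e,j})_j$ is its indicator vector. By Lemma~\ref{le:probe}, $J_0$ has exactly $q^c$ zeros.

Surround the zeros by disjoint closed balls. For small $\eta>0$, the value of $J_\eta$ at each center is below its minimum on the boundary. So $J_\eta$ attains its minimum over each ball at an interior point. A polynomial is constant on each component of its stationary set, so the component of this point cannot reach the boundary. There are therefore at least $q^c$ local minima, while $b=O(q)$ for fixed $\Sigma$.

\emph{A reduction from set cover.} Let $U_1,\dots,U_q$ be sets with union $U$. We ask whether $c$ of them, with repetitions allowed, cover $U$. Give each arc private measurements indexed by $(j,s)\in[q]\times U$, and define $\cE$ by
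\begin{equation}\label{eq:cover}
z'_{e,j,s}=j\,z_{e,j,s}\quad\text{for all }e,j,s,\qquad
\sum_e\ \sum_{j:\,s\in U_j}z_{e,j,s}=1\quad\text{for all }s.
\end{equation}
Suppose that the sets $U_{j_e}$ cover $U$. Put $\tau_e=j_e$. For each $s$, choose one $e$ with $s\in U_{j_e}$ and put $z_{e,j_e,s}=1$. Set all other $z$ to zero. Then $\xi\in\cE$.

Suppose instead that there is no cover. Take any controller, and let $\hat\xi\in\cE$ be at distance $\delta$ from $\xi$. For each $e$, let $j_e\in[q]$ be nearest to $\tau_e$. For $j\neq j_e$,
\[
\tfrac12|z_{e,j,s}|\le|(\tau_e-j)z_{e,j,s}|=|z'_{e,j,s}-jz_{e,j,s}|\le2q\delta,
\]
so $|\hat z_{e,j,s}|\le5q\delta$. Some $s$ lies in none of the sets $U_{j_e}$. Its equation in \eqref{eq:cover} gives $1\le5cq^2\delta$. Hence $J_\eta\ge(5cq^2)^{-2}$ for every controller and every $\eta$.

Equations for different $s$ involve disjoint variables. So $\beta$ and $E$ can be written down directly, with integer entries of magnitude at most $q$. In the solution constructed from a cover, the entries of $Q$ are bounded by a polynomial in $q$ that is computable from $\Sigma$. By Lemma~\ref{le:probe}, we can choose $\eta>0$ with $O(\log\nu)$ bits so that $J^\star\le\frac12(5cq^2)^{-2}$ exactly when a cover exists. The instance has $\nu=O(q|U|)$ and can be written in time $O(\nu^2\log\nu)$. All constants here are computable from $\Sigma$.

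\emph{Part (b).} We split variables as in \cite{PW}. Divide the $n$ variables of a $k$-SAT formula into $c$ nearly equal groups. Let $U$ consist of the clauses and $c$ group labels. For each assignment to a group, form a set containing its label and the clauses that it satisfies. Then $c$ sets cover $U$ exactly when the formula is satisfiable, and $\nu\le2^{n/c}n^{O(1)}$. An algorithm with running time $O(\nu^{c-\varepsilon})$ would solve $k$-SAT in time
\[
\big(2^{2n/c}+2^{(1-\varepsilon/c)n}\big)n^{O(1)}
\]
for every $k$. For $c\geq3$ this contradicts SETH.

\emph{Classes of graphs.} If the number of arcs is bounded, apply Lemma~\ref{le:defect} and Theorem~\ref{th:alg}; defect zero requires only a linear solve. Otherwise, take a set cover instance with budget $k$, and search the class for a graph with $c\ge k$ arcs. Add $c-k$ new elements, each covered only by its own singleton set, and apply the reduction. A polynomial algorithm for the class would decide set cover in time $f(k)\ell^{O(1)}$.
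\end{proof}

\subsection{One entry away from quadratic invariance}

The distance from QI considered in \cite{RM} is the number of entries of $S$ that must be changed. Unless $\mathrm P=\mathrm{NP}$, it cannot replace the defect in Theorem~\ref{th:alg}.

\begin{theorem}\label{th:one}
On regular instances of Problem~2, it is NP-hard to approximate $J^\star$ within any constant factor in each of the following cases:
\begin{enumerate}
\item[(a)] $N=3$, and changing one entry of $S$ from $1$ to $0$ gives a QI pattern;
\item[(b)] $N=4$, and changing one entry of $S$ from $0$ to $1$ gives a QI pattern.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from exact cover \cite{Karp}: given a binary matrix $M$ with $q$ columns, decide whether $M\lambda=\mathbf 1$ has a solution in $\{0,1\}^q$. We may assume that a real solution exists. For such a solution, put $\rho=\max_j\operatorname{dist}(\lambda_j,\{0,1\})$. Then
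\begin{equation}\label{eq:rho}
|\lambda_j|,\ |1-\lambda_j|\le\rho+1,\qquad\max_j|\lambda_j(1-\lambda_j)|\ge\rho^2.
\end{equation}
If there is no exact cover, then $\rho\ge1/q$. Otherwise, rounding $\lambda$ would change each entry of $M\lambda$ by less than one and would give a cover.

In each case we construct a network such that $\xi\in\cE$ is achievable when a cover exists, and $\operatorname{dist}(\xi,\cE)$ is at least an inverse polynomial when none exists. In the first situation the entries of $Q$ will lie in $\{0,1\}$. Lemma~\ref{le:probe}(i), with a small $\eta$ of polynomial bit length, then proves the claim. Since the construction preserves the defect, it suffices to check QI of the modified pattern in the network.

(a) A decision $u_A$ at time $0$ knows measurements $y_1,\dots,y_q$. A decision $u_B$ at time $1$ knows only $y_A=u_A$. Decisions $u_1,\dots,u_q$ at time $2$ know only $y_B=u_B$. Removing the entry $(u_B,y_A)$ leaves $u_B$ with no information and removes all arcs.

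Probe $Q(u_B,y_j)$, $Q(u_j,y_B)$ and $Q(u_j,y_j)$ for each $j$. The first two can be chosen freely, and the third is their product. Let $\cE$ require all three to equal $\lambda_j$, where $M\lambda=\mathbf1$. An exact cover gives $\xi\in\cE$, with $L(u_B,y_A)=1$. If $\xi$ is within $\delta\le1$ of a point of $\cE$, then
\[
|\lambda_j^2-\lambda_j|\le2|\lambda_j|\delta+\delta^2+\delta\le2(\rho+2)\delta.
\]
When there is no cover, \eqref{eq:rho} gives $\delta\ge\rho^2/(2(\rho+2))\ge1/(6q^2)$.

(b) Take a measurement $y_0$ at time $0$ and a decision $u_F$ at time $3$. For $j\in[q]$ and $t=0,1,2$, take a decision $u_{j,t}$ at time $t$ and a measurement $y_{j,t+1}=u_{j,t}$ at time $t+1$. Every decision knows all present and past measurements, except that $u_F$ does not know $y_0$. Restoring this entry gives a QI pattern.

By \eqref{eq:LQ}, a causal $Q$ is admissible exactly when
\[
\pi(Q):=\Big(\sum_{t=0}^3(-QG)^tQ\Big)(u_F,y_0)=0.
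\]
The polynomial $\pi$ is a signed sum of $(q+1)^3$ monomials of degree at most four. Probe all causal entries of $Q$. Let $\cE$ consist of the matrices $\hat Q$ with
\[
\hat Q(u_{j,0},y_0)=\hat Q(u_{j,1},y_{j,1})=\lambda_j,\qquad
\hat Q(u_{j,2},y_{j,2})=\hat Q(u_F,y_{j,3})=1-\lambda_j
\]
and all other entries zero, where $M\lambda=\mathbf 1$. Then $\pi(\hat Q)=-\sum_j\lambda_j^2(1-\lambda_j)^2$, so an exact cover gives an admissible point of $\cE$. If an admissible $Q$ is within $\delta\le1$ of $\hat Q$, then \eqref{eq:rho} gives
\[
\rho^4\le|\pi(\hat Q)-\pi(Q)|\le4(q+1)^3(\rho+2)^3\delta.
\]
The function $\rho^4/(\rho+2)^3$ is increasing. When there is no cover, it follows that $\delta\ge1/(108q^4(q+1)^3)$.
\end{proof}

The work \cite{FK} also allows a GSS built on a smaller pattern $\mathbf T<\mathbf S$, and shows that every QI subpattern is one. In case (a), such a GSS has codimension one. Thus the choice $\mathbf T=\mathbf S$ is essential to Theorem~\ref{th:alg}.

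\subsection{Robust constraints at defect one}

With inequality constraints, a single parameter can encode exponentially many choices. The mechanism is the one behind the hardness of quadratic programming with one negative eigenvalue \cite{PV,Mat}. We include a direct argument.

\begin{theorem}\label{th:robust}
Deciding feasibility of Problem~1 is NP-hard, even when $N=2$, $\mathcal W$ is a cube and the signaling graph is a single arc, so that $c=1$.
\end{theorem}

\begin{proof}
We again reduce from exact cover. Put $\phi(s)=s(1-s)$. Consider variables $\lambda_j,h_j\in[0,1]$ for $j\in[q]$, and $s_0,\dots,s_q\in[0,1]$, subject to
\begin{gather}
M\lambda=\mathbf 1,\quad s_q=0,\quad4s_{j-1}=s_j+3\lambda_j,\quad h_j\le s_j+\lambda_j,\quad h_j\le2-s_j-\lambda_j,\label{eq:lin}\\
\phi(s_0)=3\sum_j16^{-j}h_j.\label{eq:quad}
\end{gather}
Let $\psi_j=s_j(1-\lambda_j)+\lambda_j(1-s_j)$. The two bounds on $h_j$ give
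\[
h_j\le\psi_j+2\min\{s_j\lambda_j,(1-s_j)(1-\lambda_j)\}\le\psi_j+2\phi(\lambda_j).
\]
In the last step, the minimum is bounded by the average with weights $1-\lambda_j$ and $\lambda_j$. Therefore
\[
16\phi(s_{j-1})=\phi(s_j)+9\phi(\lambda_j)+3\psi_j\ge\phi(s_j)+3h_j+3\phi(\lambda_j).
\]
Iterating gives $\phi(s_0)\ge3\sum_j16^{-j}(h_j+\phi(\lambda_j))$. So \eqref{eq:quad} forces $\lambda\in\{0,1\}^q$. Conversely, an exact cover satisfies \eqref{eq:lin} and \eqref{eq:quad} with $h_j=\psi_j$.

Turn the inequalities in \eqref{eq:lin} into equations by adding twice a slack variable in $[0,1]$. Take the network from the proof of Theorem~\ref{th:lower} for a single arc. Give it one private measurement for each variable, and one more whose gain we call $z_*$. Probe all of these gains. By \eqref{eq:probe}, we can also probe $\tau z_*$ and $\tau s_0$.

The equations $z_*=1$ and $\tau z_*=s_0$ are linear in the probes, and they make the probe $\tau s_0$ equal to $s_0^2$. Hence \eqref{eq:quad} is also linear in the probes. Let $\cE$ be defined by all of these equations. If it is empty, there is no cover. Otherwise, a cover exists exactly when $\xi(L)\in\cE\cap[0,1]^d$ for some $L$, and Lemma~\ref{le:probe}(ii) applies.
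\end{proof}

\section{Application to Platooning with Late Messages}
\label{se:application}

Consider agents that each have one scalar input and any number of sensors, with arbitrary coupling in the dynamics. Each agent knows its own present and past measurements and sends them to all others. Messages normally arrive after one step, which is the classical one-step-delayed sharing structure \cite{SA}. Suppose that $k$ messages, specified at design time by sender, recipient and date, arrive after two steps instead.

\begin{proposition}
This information structure has defect at most $k$. For $k\ge1$, an optimal linear controller for any regular LQ cost can be computed in time $\ell^{O(k)}$.
\end{proposition}

\begin{proof}
At time $t$, agent $i$ knows all measurements up to time $t-2$. It therefore knows everything available to any decision made by that time. At time $t-1$, agent $j$ knows only measurements up to time $t-2$ and its own current ones. An arc from $(j,t-1)$ to $(i,t)$ thus requires the corresponding message to be late. There are at most $k$ arcs, and Lemma~\ref{le:defect} and Theorem~\ref{th:alg} apply.
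\end{proof}

In the platoon model of \cite{FK}, each follower measures its own velocity and the gap to its predecessor. The only other vehicle whose input affects these measurements is the predecessor, and it changes the gap after one step. With the communication described above, each receiver has exactly one incoming arc. By Lemma~\ref{le:defect}, the defect equals the number of late messages from a vehicle to its immediate follower. If there is one such message, the optimal linear controller is found from a univariate polynomial, for any number of vehicles and any horizon.

\section{Conclusions}

The GSS belongs to a family of convex restrictions that partitions the admissible controllers, and its codimension is the number of parameters in that family. For regular finite-horizon LQ design, this number is the exponent in the worst-case count of local minima. Under SETH it is also the exponent of the running time, up to a constant factor that we have not determined.

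For a time-invariant non-QI pattern, the defect typically grows with the horizon, and our algorithm is then not polynomial. By Theorem~\ref{th:lower}, efficient exact methods in that regime would have to use more than the signaling graph. Stationarity of the data and locality of the cost are natural properties to examine.

\section*{Appendix: State-Space Realization}

We realize the enlarged network of Lemma~\ref{le:probe} in the form \eqref{eq:sys}. Let $t(i)$ and $t(l)$ be the times of decision $i$ and measurement $l$, and write measurement $l$ as $\sum_iG(l,i)u_i+f_l^{\mathsf T}\omega$.

Use one input channel for each decision and one output channel for each measurement. Let $w_t=(\omega_t,\omega'_t)$, where $\omega_t\in\RR^d$ and $\omega'_t$ has one entry for each output. The state is a shift register, initially zero, that stores the last $N$ values of $u_t$ and $\omega_t$. Define
\[
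y_t(l)=\sum_iG(l,i)\,u_{t-t(l)+t(i)}(i)+f_l^{\mathsf T}\omega_{t-t(l)}+\eta\,\omega_t'(l),
\]
with signals equal to zero at negative times. This is a time-invariant function of $x_t$ and $w_t$, and $HH^{\mathsf T}\succeq\eta^2I$.

At time $t(i)$, input channel $i$ reads $y_{t(l)}(l)$ for $l\in I_i$. At other times it reads nothing. Each entry of the network pattern is thus one entry of $S$, and the rest of the construction does not depend on it. The outputs that are read depend only on the designated decisions, on $\omega=\omega_0$ and on the measurement noise. The network, its defect and its signaling graph are therefore reproduced.

The terminal state $x_N$ contains $\omega_0$ and all decisions. So $\sum_jr_j^2$ is a positive semidefinite terminal cost, and we take $W^u_t=\eta^2I$. For part (ii), take $\eta=0$; its constraints are linear inequalities on $x_N$. All dimensions are $O(N(n_0+d))$.

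\begin{thebibliography}{99}\small

\bibitem{Wit} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, 6(1), 1968.

\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis, ``Intractable problems in control theory,'' \emph{SIAM J. Control Optim.}, 24(4), 1986.

\bibitem{HC} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part I,'' \emph{IEEE Trans. Autom. Control}, 17(1), 1972.

\bibitem{RL} M. Rotkowitz and S. Lall, ``A characterization of convex problems in decentralized control,'' \emph{IEEE Trans. Autom. Control}, 51(2), 2006.

\bibitem{LL} L. Lessard and S. Lall, ``Convexity of decentralized controller synthesis,'' \emph{IEEE Trans. Autom. Control}, 61(10), 2016.

\bibitem{FKu} L. Furieri and M. Kamgarpour, ``Unified approach to convex robust distributed control given arbitrary information structures,'' arXiv:1711.05324.

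\bibitem{RM} M. C. Rotkowitz and N. C. Martins, ``On the nearest quadratically invariant information constraint,'' arXiv:1109.6259.

\bibitem{LB} W. Lin and E. Bitar, ``A convex information relaxation for constrained decentralized control design problems,'' arXiv:1708.03991.

\bibitem{FK} L. Furieri and M. Kamgarpour, ``Robust distributed control beyond quadratic invariance,'' arXiv:1803.05528.

\bibitem{SI} L. Furieri, Y. Zheng, A. Papachristodoulou and M. Kamgarpour, ``Sparsity invariance for convex design of distributed controllers,'' arXiv:1906.06777.

\bibitem{FKg} L. Furieri and M. Kamgarpour, ``First order methods for globally optimal distributed controllers beyond quadratic invariance,'' arXiv:1909.10999.

\bibitem{FL} H. Feng and J. Lavaei, ``On the exponential number of connected components for the feasible set of optimal decentralized control problems,'' \emph{American Control Conference}, 2019.

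\bibitem{GP} G. H. Golub and V. Pereyra, ``The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate,'' \emph{SIAM J. Numer. Anal.}, 10(2), 1973.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{Mil} J. Milnor, ``On the Betti numbers of real varieties,'' \emph{Proc. Amer. Math. Soc.}, 15(2), 1964.

\bibitem{Cyg} M. Cygan et al., \emph{Parameterized Algorithms}, Springer, 2015.

\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams, ``On the possibility of faster SAT algorithms,'' \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2010.

\bibitem{Karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, Plenum, 1972.

\bibitem{PV} P. M. Pardalos and S. A. Vavasis, ``Quadratic programming with one negative eigenvalue is NP-hard,'' \emph{J. Global Optim.}, 1, 1991.

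\bibitem{Mat} T. Matsui, ``NP-hardness of linear multiplicative programming and related problems,'' \emph{J. Global Optim.}, 9, 1996.

\bibitem{SA} N. R. Sandell and M. Athans, ``Solution of some nonclassical LQG stochastic decision problems,'' \emph{IEEE Trans. Autom. Control}, 19(2), 1974.

\end{thebibliography}
\end{document}
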